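\documentclass[hidelinks,onefignum,onetabnum]{siamart220329}
\usepackage{amsfonts,amssymb}
\usepackage{algorithm,algorithmic}
\newsiamremark{remark}{Remark}
\newsiamremark{assumption}{Assumption}
\newcommand{\TG}{T_{\rm GF}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\headers{A square-root law for second-order flows}{}

\title{A Square-Root Law for Metastable Layers in One-Dimensional Second-Order Flows, with Consequences for SAV-E Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient flow of the one-dimensional Ginzburg--Landau energy with Neumann conditions is trapped near layered states for a time $\TG$ that is exponentially long in the inverse interface width. We determine how much a second-order flow shortens this time. Let the damping be $\alpha/t$ with $\alpha>2$, and let the data be at rest within a small fixed rescaled distance $\kappa$ of a layered state with one strictly shortest gap. Then this gap shrinks to the interface scale at time $R_\alpha\sqrt{\TG}\,(1+O(\kappa^2)+o(1))$, where $R_\alpha$ is the blow-up time of a scalar ODE. For well-prepared data, no damping improves on the square root. For a single layer, we follow the flow through the collision to a global minimizer and obtain two-sided energy bounds. The Laplacian-stabilized full-energy scalar auxiliary variable (SAV-E) scheme loses this gain: with a fixed step below the linear stability limit and nonincreasing damping, the number of iterations needed to move well-prepared layers has at least the gradient-flow exponent. A restarted SAV-E scheme with a Sobolev mobility and a small fixed rescaled step recovers the square root, and it satisfies a coarsening estimate for arbitrary data of bounded rescaled energy.
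\end{abstract}

\begin{keywords}
second-order flow, Ginzburg--Landau energy, metastability, vanishing damping, scalar auxiliary variable, restart
\end{keywords}

\begin{MSCcodes}
35L71, 35B25, 65M12, 65K10
\end{MSCcodes}

\section{Introduction}\label{sect:intro}
The cost of minimizing a phase-field energy is often decided by states that are almost stationary. The standard example is the Ginzburg--Landau (GL) energy
\begin{equation}\label{eq:GL}
E_\varepsilon(u)=\int_0^1\Big(\frac12u_x^2+\frac1{4\varepsilon^2}(u^2-1)^2\Big)dx,\qquad 0<\varepsilon\ll1,
\end{equation}
with Neumann boundary conditions. Its gradient flow $u_t=-\mu$, where $\mu=\delta E_\varepsilon/\delta u$, quickly forms transition layers, which then move exponentially slowly \cite{BK,CP,XChen,FH,OR}. Let $\lambda$ be the shortest distance between layers, counting their mirror images in the boundary. If only one gap has this length, it closes after a time asymptotic to
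\[
\frac{\varepsilon^2}{48}\,e^{\sqrt2\lambda/\varepsilon}.
\]

Second-order flows replace the gradient flow by the damped wave equation
\begin{equation}\label{eq:SF}
u_{tt}+\eta(t)u_t=-\mu ,\qquad u_t(0)=0,
\end{equation}
where the choice $\eta=\alpha/t$ comes from Nesterov's method \cite{SBC}. Subsequential convergence to stationary points was proved for convex-splitting discretizations in \cite{CDILX}. Chen, Liu, Xie, and Yuan \cite{CLXY} then introduced a linear scheme, SF-SAV-E, based on the scalar auxiliary variable method \cite{SXY} in its full-energy form \cite{LSZ}. They proved its modified-energy stability and, under a hypothesis on the auxiliary ratio, its subsequential convergence. In these works, and in \cite{ADGOW}, the advantage over gradient flows is observed numerically. This suggests the question studied here: \emph{does a second-order flow shorten the exponentially long metastable stage, and does SF-SAV-E inherit the gain?}

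Three lines of work come close to this question. Folino, Lattanzio, and Mascia \cite{FLM} showed that metastability persists for hyperbolic Allen--Cahn equations with damping bounded away from zero, and derived a second-order system for the layers. Jendrej, Kowalczyk, and Lawrie \cite{JKL,JL} justified Newton's law with exponential forces for undamped kinks on the line, for solutions without radiation. In optimization, restarted momentum methods find a point with gradient norm $\epsilon$ in $O(\Delta\epsilon^{-7/4})$ steps, where $\Delta$ is the available energy \cite{LL}. Near a layered state both $\Delta$ and $\epsilon$ scale like the inverse lifetime, and inserting these scales gives three quarters of the gradient-flow exponent.

We show that the correct fraction is one half. Let $\eta=\alpha/t$ with $\alpha>2$, and let the data lie within a small rescaled $H^1$ distance $\kappa$ of a layered state as above. Then the shortest gap shrinks to length $O(\varepsilon)$ at time
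\begin{equation}\label{eq:intro-law}
R_\alpha\,\frac{\varepsilon}{\sqrt{48}}\,e^{\lambda/(\sqrt2\varepsilon)}\big(1+O(\kappa^2)+o(1)\big),
\end{equation}
with $R_\alpha$ defined by \eqref{eq:liouville}. Here $\kappa$ is independent of $\varepsilon$, so the radiation may be exponentially larger than the force between the layers. For well-prepared data, that is, data exponentially close to the layered state, no damping improves \eqref{eq:intro-law} by more than a constant factor. For one layer we also treat the collision, which releases its energy when the damping is already exponentially weak, and show that the flow approaches a global minimizer on the same time scale.

The discrete answer is different. With the stabilization $\mathcal S=-\partial_{xx}$ of \cite{CLXY}, a step that is a fixed fraction of $\sqrt2\varepsilon$, and nonincreasing damping, SF-SAV-E needs at least $c\,e^{\sqrt2\lambda/\varepsilon}$ iterations to move well-prepared layers by one interface width. We therefore propose a restarted SAV-E scheme in which the Laplacian enters the mobility instead. For a sufficiently small step of order $\varepsilon$, it removes a layer from the layered state in $O(e^{\lambda/(\sqrt2\varepsilon)})$ iterations. Neither discrete result assumes control of the auxiliary ratio.

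The static estimates below are of the classical type in \cite{CP,XChen,JL}, and we prove them in the form we need. The localized momentum is taken from \cite{JKL,JL}. Adding a position--velocity product to the energy is a standard device for damped equations; see \cite{ADR} for the damping $\alpha/t$. The passage from small dissipation to slow motion follows \cite{BK}, and our restart rule is adapted from \cite{LL}. A related slowing of interfaces by convex splitting of the gradient flow is studied in \cite{DOSW}.

Section~\ref{sect:layers} describes the energy near layered states. Section~\ref{sect:flow} treats the continuous flow, Section~\ref{sect:schemes} treats the two schemes, and Section~\ref{sect:conclusion} concludes. The static estimates are proved in the appendices.

\section{Layered states of the GL energy}\label{sect:layers}
This section introduces coordinates near layered states and expands the energy in them.

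\subsection{Scaling and notation}
We measure length and time in units of $\sqrt2\varepsilon$ and multiply \eqref{eq:GL} by $\sqrt2\varepsilon$. The domain becomes $(0,L)$ with $L=1/(\sqrt2\varepsilon)$, and
\[
E(u)=\int_0^L\Big(\frac12u_x^2+F(u)\Big)dx,\qquad F(u)=\frac12(1-u^2)^2,\qquad f=F'.
\]
The form of \eqref{eq:SF} and the value of $\alpha$ are unchanged, with $\mu=E'(u)$. The layer $\tanh x$ has energy $m:=\int_{\mathbb R}\operatorname{sech}^4x\,dx=4/3$.

We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_*$ for the norms of $L^2$, $H^1$, and $(H^1)^*$, and $\langle\cdot,\cdot\rangle$ for the $L^2$ product and the duality pairing. Positive constants $c,C$ never depend on $L$, and $o(1)$ refers to $L\to\infty$. For $L\ge1$ we have $\|w\|_{L^\infty}\le C\|w\|_1$, and a bound on $E(u)$ bounds $\|u\|_{L^\infty}$ and $\|E'(u)\|_*$. On $L^\infty$-bounded sets, $E''$ and $E'''$ are bounded forms on $H^1$, uniformly in $L$.

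For $0<z_1<\dots<z_N<L$, introduce the mirror points $z_0=-z_1$ and $z_{N+1}=2L-z_N$, and set
\[
\ell_j=z_{j+1}-z_j\quad(0\le j\le N),\qquad \ell=\min_j\ell_j,\qquad \delta=e^{-\ell}.
\]
Since $\frac12\ell_0+\ell_1+\dots+\ell_{N-1}+\frac12\ell_N=L$, the longest gap is at least $L/N$. The layered state with positions $z$ is
\[
U_z=\frac{1+(-1)^N}2+\sum_{j=0}^{N+1}H_j,\qquad H_j(x)=(-1)^{j+1}\tanh(x-z_j).
\]
For $1\le j\le N$, its tangent vectors and forces are
\[
\Psi_j=-\partial_{z_j}U_z,\qquad \cF_j=32\big(e^{-2\ell_j}-e^{-2\ell_{j-1}}\big).
\]
For $N=0$ we put $U_z=-1$, $\ell=\infty$, and $\delta=\ell\delta^2=0$.

\subsection{Basic estimates}
\begin{proposition}[Basic estimates for layered states]\label{prop:basic}
Fix $N$, let $\ell$ be sufficiently large, and write $U=U_z$ and $\mathcal R=-U_{xx}+f(U)$.
\begin{itemize}
\item[(i)] \textbf{Tangent vectors.} The Gram matrix of the $\Psi_j$ in $L^2$ is $mI+O(\delta)$. The $\Psi_j$ and their $z$-derivatives are bounded in $H^1$.
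\item[(ii)] \textbf{Residual.} $\|\mathcal R\|+\|E'(U)\|_*+\|E''(U)\Psi_j\|_*\le C\ell\delta^2$.
\item[(iii)] \textbf{Force and energy.} $\langle E'(U),\Psi_j\rangle=\cF_j+O(\delta^3)$, and
\[
E(U)=Nm-8\sum_{j=1}^N\big(e^{-2\ell_{j-1}}+e^{-2\ell_j}\big)+O(\delta^3).
\]
\item[(iv)] \textbf{Coercivity.} $E''(U)[w,w]\ge c\|w\|_1^2$ if $\langle w,\Psi_j\rangle=0$ for all $j$.
\end{itemize}
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{app:basic}.
\end{proof}

Define the tubes
\[
\cT_N(\rho)=\big\{\pm(U_z+w):\ \langle w,\Psi_j\rangle=0\text{ for all }j,\ \|w\|_1<\rho,\ \ell>1/\rho\big\}.
\]
The Jacobian of $z\mapsto(\langle u-U_z,\Psi_j\rangle)_j$ is $mI+O(\delta+\|u-U_z\|)$, and layered states that are close in $H^1$ have close positions. The implicit function theorem therefore gives $\rho_0>0$ such that $\cT_N(\rho_0)$ is open and carries unique $C^1$ coordinates $(z,w)$ with bounded derivatives. Moreover, if $\|u-U_\zeta\|_1$ and $1/\ell(\zeta)$ are small, then $u\in\cT_N(\rho_0)$ and $|z-\zeta|+\|w\|_1\le C\|u-U_\zeta\|_1$. By symmetry we always compute with the sign $+$.

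After decreasing $\rho_0$, Taylor expansion at $U_z$, Proposition~\ref{prop:basic}, and Young's inequality give, for $u\in\cT_N(\rho_0)$,
\begin{gather}
c\|w\|_1^2-C\delta^2\le E(u)-Nm\le C\|w\|_1^2-c\delta^2,\label{eq:energy}\\
\big|\langle E'(u),w\rangle-2(E(u)-Nm)\big|\le C(\|w\|_1^3+\delta^2),\label{eq:virial}\\
\|w\|_1\le C(\|E'(u)\|_*+\ell\delta^2),\qquad
|\langle E'(u),\Psi_j\rangle-\cF_j|\le C(\|w\|_1^2+\delta^3).\label{eq:force}
\end{gather}
The tubes contain all almost stationary states of bounded energy.

\begin{lemma}[Almost stationary states]\label{lem:structure}
For $M>0$ and small $\rho>0$ there are $c,L_0>0$ with the following property. If $L\ge L_0$, $E(u)\le M$, and $\|E'(u)\|_*\le c$, then $u\in\cT_N(\rho)$ for some $0\le N\le M/m$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:structure}.
\end{proof}

\begin{assumption}[One shortest gap]\label{ass:gap}
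The numbers $N\ge1$ and $\theta>0$ are fixed. The initial state is $u^0=U_{z^0}+w^0$ with $\langle w^0,\Psi_j\rangle=0$ for all $j$, and there is an index $k$ such that
\[
\ell_k(z^0)\ge\theta L,\qquad \ell_j(z^0)\ge\ell_k(z^0)+\theta L\quad(j\ne k).
\]
\end{assumption}

We put $\delta_0=\delta(z^0)$ and call the data \emph{well prepared} if $\|w^0\|_1\le\delta_0$. The Carr--Pego law $m\dot z_j=\cF_j$ for the gradient flow gives $\dot\ell_k=-48e^{-2\ell_k}$ to leading order. Our reference time is the collapse time of this equation,
\[
\TG:=\frac1{96\,\delta_0^2}.
\]

\section{The square-root law for the second-order flow}\label{sect:flow}
Let $\eta\ge0$ be continuous on $(0,\infty)$, and write $v=u_t$. A singularity of $\eta$ at $t=0$ is harmless, because $v(0)=0$ and the linear damped Klein--Gordon evolution is a contraction in the energy norm. The usual fixed-point argument gives a global solution $(u,v)\in C([0,\infty);H^1\times L^2)$ of \eqref{eq:SF}, with
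\begin{equation}\label{eq:dissipation}
\cE:=E(u)+\tfrac12\|v\|^2,\qquad \dot\cE=-\eta\|v\|^2 .
\end{equation}
We compute with $H^2$ solutions. The resulting inequalities, integrated in time, extend to $H^1$ data by continuous dependence.

Inside a tube we set $X^2=\|w\|_1^2+\|v\|^2$, so that \eqref{eq:energy} gives
\begin{equation}\label{eq:X}
cX^2-C\delta^2\le\cE-Nm\le CX^2 .
\end{equation}

\subsection{Layer equations and decay of the radiation}
Fix a smooth function $\chi$ supported in $[-\frac14,\frac14]$ and equal to one on $[-\frac18,\frac18]$. As in \cite{JKL,JL}, define
\[
\chi_j=\chi\big((x-z_j)/\ell\big),\qquad p_j=-\langle v,\Psi_j+\chi_jw_x\rangle .
\]
The term $\chi_jw_x$ is responsible for the factor $1/\ell$ in the next lemma.

\begin{lemma}[Newton's law for the layers]\label{lem:newton}
While $u\in\cT_N(\rho_0)$ and $X\le1$, we have $|p_j|\le CX$ and
\begin{equation}\label{eq:newton}
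|m\dot z_j-p_j|\le C(X^2+\delta^2),\qquad
|\dot p_j+\eta p_j-\cF_j|\le\frac C\ell(X^2+\delta^2).
\end{equation}
\end{lemma}
\begin{proof}
We have $w_t=v+\sum_i\dot z_i\Psi_i$. Differentiating $\langle w,\Psi_j\rangle=0$ gives
\begin{equation}\label{eq:modulation}
\langle v,\Psi_j\rangle=-\sum_iA_{ji}\dot z_i,\qquad A=mI+O(\delta+\|w\|).
\end{equation}
This proves $|\dot z|\le C\|v\|$ and the first inequality in \eqref{eq:newton}. Next,
\[
\begin{aligned}
\dot p_j+\eta p_j={}&\langle\mu,\Psi_j+\chi_jw_x\rangle
-\sum_i\dot z_i\langle v,\partial_{z_i}\Psi_j+\chi_j\partial_x\Psi_i\rangle\\
&+\frac12\int\partial_x\chi_j\,v^2-\int\partial_t\chi_j\,vw_x .
\end{aligned}
\]
Here $\|\partial_{z_i}\Psi_j+\chi_j\partial_x\Psi_i\|\le Ce^{-\ell/4}$ and $|\partial_x\chi_j|+|\partial_t\chi_j|\le C/\ell$. The last three terms are therefore $O(X^2/\ell)$.

For the first term, put
\[
\mathcal N=f(U+w)-f(U)-f'(U)w,\qquad Q=F(U+w)-F(U)-f(U)w .
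\]
Both are $O(w^2)$, and $Q_x=(f(U+w)-f(U))w_x+\mathcal NU_x$. Hence
\[
\begin{aligned}
\langle\mu,\Psi_j\rangle&=\langle E'(U),\Psi_j\rangle+E''(U)[\Psi_j,w]+\int\mathcal N\Psi_j,\\
\langle\mu,\chi_jw_x\rangle&=\int\mathcal R\chi_jw_x+\int\partial_x\chi_j\big(\tfrac12w_x^2-Q\big)-\int\mathcal N\chi_jU_x .
\end{aligned}
\]
The two integrals containing $\mathcal N$ almost cancel, since $|\Psi_j-\chi_jU_x|\le Ce^{-\ell/4}$. By Proposition~\ref{prop:basic}, the sum equals $\cF_j+O(\delta^3+\ell\delta^2X+X^2/\ell)$. Finally, $\ell\delta^2X\le X^2/\ell+\ell^3\delta^4$.
\end{proof}

Put $p_0=-p_1$, $p_{N+1}=-p_N$, and $P_j=p_{j+1}-p_j$. Suppose that
\begin{equation}\label{eq:separation}
\ell_j>\ell_k+\theta L/2\qquad\text{for all }j\ne k .
\end{equation}
Then $e^{-2\ell_j}\le C\delta^2/\ell$ for $j\neq k$, and Lemma~\ref{lem:newton} yields
\begin{equation}\label{eq:gaps}
\begin{aligned}
|m\dot\ell_j-P_j|&\le C(X^2+\delta^2)&&(0\le j\le N),\\
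|\dot P_k+\eta P_k+64\delta^2|&\le C(X^2+\delta^2)/\ell,\\
\dot P_j+\eta P_j&\ge-C(X^2+\delta^2)/\ell&&(j\ne k).
\end{aligned}
\end{equation}
These equations are useful only once $X$ has become comparable to $\delta$. The next lemma shows that this happens early enough.

\begin{lemma}[Decay of the radiation]\label{lem:radiation}
Let $\eta=\alpha/t$ with $\alpha>2$, and put $\alpha'=(\alpha+2)/2$. While $u\in\cT_N(\rho_0)$, the function $\cW=\cE-Nm+\frac\alpha{2t}\langle w,v\rangle$ satisfies
\begin{equation}\label{eq:W}
\dot\cW+\frac\alpha t\cW\le\frac Ct\Big(\frac{X^2}t+X^3+\delta^2\Big).
\end{equation}
For $N=0$, the same bound holds for the absolute value of the left-hand side. If $\rho$ and $\kappa$ are small, $\|w^0\|_1\le\kappa$, and $u\in\cT_N(\rho)$ with $\delta\le\bar\delta$ on $[0,t]$, then
\begin{equation}\label{eq:radiation}
X(t)^2\le C\kappa^2(1+t)^{-\alpha'}+C\bar\delta^2 .
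\end{equation}
\end{lemma}
\begin{proof}
We have
\[
\frac d{dt}\langle w,v\rangle=\|v\|^2+\sum_i\dot z_i\langle\Psi_i,v\rangle-\frac\alpha t\langle w,v\rangle-\langle E'(u),w\rangle .
\]
The sum is nonpositive by \eqref{eq:modulation}, and it is absent when $N=0$. Together with \eqref{eq:dissipation} and \eqref{eq:virial}, this proves \eqref{eq:W} and its two-sided version.

By \eqref{eq:X} and the monotonicity of $\cE$, we have $X^2\le C(\kappa^2+\delta^2)$. Thus $X$ is small, and \eqref{eq:radiation} holds up to any fixed time $t_0$. If $t_0$ is large, \eqref{eq:X} also gives $X^2\le C_1\cW+C\delta^2$ for $t\ge t_0$. Choose $t_0$ large and $\rho,\kappa$ small so that $C(1/t+X)\le(\alpha-\alpha')/C_1$, with $C$ from \eqref{eq:W}. Then $t\dot\cW+\alpha'\cW\le C\bar\delta^2$ for $t\ge t_0$, and integration gives \eqref{eq:radiation}.
\end{proof}

\subsection{Lifetime of a layered state}
For $\alpha\ge0$, let $Y_\alpha$ solve
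\begin{equation}\label{eq:liouville}
Y''+\frac\alpha sY'=e^Y,\qquad Y(0)=Y'(0)=0,
\end{equation}
and let $R_\alpha$ be its blow-up time. From $Y'(s)=\int_0^s(s'/s)^\alpha e^{Y(s')}ds'$ we obtain $0\le Y'\le se^Y/(\alpha+1)$, and hence $e^Y/(\alpha+1)\le Y''\le e^Y$. Multiplying by $Y'$ and using $\int_0^\infty(e^Y-1)^{-1/2}dY=\pi$, we find
\[
R_0=\frac\pi{\sqrt2}\le R_\alpha\le\pi\sqrt{\frac{\alpha+1}2}.
\]
For a fixed small $\rho<\rho_0$, the \emph{lifetime} is $T=\inf\{t\ge0:u(t)\notin\cT_N(\rho)\}$.

\begin{theorem}[Square-root law]\label{thm:sqrt}
Suppose that Assumption~\ref{ass:gap} holds and that $L$ is sufficiently large.
\begin{itemize}
\item[(i)] Let $\eta=\alpha/t$ with $\alpha>2$. For every sufficiently small $\rho$ there is $\kappa_0>0$, independent of $L$, such that $\|w^0\|_1\le\kappa\le\kappa_0$ implies $T<\infty$, $\ell_k(T)=1/\rho$, and
\begin{equation}\label{eq:sqrt}
\Big|\frac{T}{R_\alpha\sqrt{\TG}}-1\Big|\le C\kappa^2+o(1),\qquad \cE(T)\le Nm+C\delta_0^2 .
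\end{equation}
\item[(ii)] For well-prepared data, $T\ge(\pi/\sqrt2-o(1))\sqrt{\TG}$, uniformly over all continuous dampings $\eta\ge0$.
\end{itemize}
\end{theorem}

In the original variables, \eqref{eq:sqrt} gives \eqref{eq:intro-law}.

\begin{proof}
Put $\omega=\TG^{-1/2}=\sqrt{96}\,\delta_0$, $s=\omega t$, and $y=2(\ell_k(0)-\ell_k)$. Fix a large number $\Lambda$. In this proof $c$ and $C$ are independent of $\Lambda$ and $\rho$, and $o(1)$ is taken for fixed $\Lambda$.

\emph{Step 1: the slow stage.} Let $[0,t_\Lambda)$ be the maximal interval on which
\[
t<T,\qquad s<2R_\alpha,\qquad y<\Lambda,\qquad \max_j|z_j-z_j^0|<\theta L/16 .
\]
On this interval \eqref{eq:separation} holds, $\ell\ge\theta L/2$, and $\delta^2=\delta_0^2e^y\le e^\Lambda\delta_0^2$. We solve the momentum equations by variation of constants, starting from $p_j(0)=0$, and insert \eqref{eq:radiation}. The contribution of its first term is bounded by
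\begin{equation}\label{eq:kernel}
C\kappa^2\int_0^t(t'/t)^\alpha(1+t')^{-\alpha'}dt'\le C\kappa^2(1+t)^{1-\alpha'},
\end{equation}
which is integrable on $(0,\infty)$ because $\alpha'>2$. A second integration of \eqref{eq:newton} gives $|z-z^0|\le Ce^\Lambda$. Also $\|w\|_1\le C\kappa+o(1)<\rho/2$. Hence only the second or third condition can fail at $t_\Lambda$.

We integrate \eqref{eq:gaps} in the same way. The errors that do not involve $\kappa$ contribute at most $Ce^\Lambda\delta_0^2(t+t^2/L)=o(1)$ to $y$. Since $2\cdot64/m=96$, we obtain, in the variable $s$,
\begin{equation}\label{eq:volterra}
\Big|y(s)-\int_0^sG\Big|<B:=C\kappa^2+o(1),\qquad G(s)=\int_0^s(s'/s)^\alpha e^{y(s')}ds' .
\end{equation}
We may assume $B\le1$. The function $Y^b(s)=b+Y_\alpha(e^{b/2}s)$ satisfies the corresponding integral equation with constant error $b$. The kernel is positive, so consideration of a first contact point gives
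\[
Y^{-B}<y<Y^B
\]
wherever the respective comparison function is finite. The lower function blows up at $R_\alpha e^{B/2}<2R_\alpha$. Therefore $y=\Lambda$ at $s_\Lambda=\omega t_\Lambda$, and
\begin{equation}\label{eq:sLambda}
e^{-B/2}Y_\alpha^{-1}(\Lambda-1)\le s_\Lambda\le e^{B/2}R_\alpha .
\end{equation}

\emph{Step 2: the state at $t_\Lambda$.} For $s\le R_\alpha/2$ we have $y<Y^B\le C$. Thus $s_\Lambda>R_\alpha/2$ for large $\Lambda$. Applying \eqref{eq:X} and \eqref{eq:radiation} at $s=R_\alpha/2$ gives
\begin{equation}\label{eq:excess}
\cE(t)-Nm\le C\delta_0^2\qquad\text{for }t\ge t_\Lambda .
\end{equation}
By \eqref{eq:volterra}, the integral of $G$ over $[R_\alpha/2,s_\Lambda]$ is at least $\Lambda-C$. Since $s^\alpha G$ increases, $G(s_\Lambda)\ge c\Lambda$. At $t_\Lambda$, the right-hand side of \eqref{eq:kernel} is $o(\delta_0)$. Hence \eqref{eq:gaps} gives
\[
-P_k(t_\Lambda)\ge c_1\Lambda\delta_0,\qquad P_j(t_\Lambda)\ge-o(\delta_0)\quad(j\ne k).
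\]

\emph{Step 3: the fast stage.} Consider the maximal interval starting at $t_\Lambda$ on which $t<T$, $\delta>\delta_0$, $-P_k>c_1\Lambda\delta_0/2$, and \eqref{eq:separation} holds. There \eqref{eq:X} and \eqref{eq:excess} give $X\le C\delta$, and hence $|P_j|\le C\delta$ for all $j$. In particular, $\delta\ge c\Lambda\delta_0$. Since $\eta\le C\delta_0$, we get $\eta|P_j|\le C\delta^2/\Lambda$. For large $\Lambda$ and small $\rho$, it follows from \eqref{eq:gaps} and $1/\ell<\rho$ that
\begin{equation}\label{eq:riccati}
\dot P_k\le-32\delta^2\le-cP_k^2,\qquad \dot P_j-\dot P_k\ge0\quad(j\ne k).
\end{equation}
Thus $-P_k$ increases, and the interval has length at most $C/(\Lambda\delta_0)$. Moreover, $\int\delta^2dt\le\sup|P_k|/32\le C$ and $P_j\ge P_k$, so $\ell_j-\ell_k$ decreases by at most $C$. Finally, $\|w\|_1\le Ce^{-1/\rho}<\rho/2$. The interval can therefore end only at $T$, with $\ell_k(T)=1/\rho$. Hence
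\[
s_\Lambda\le\omega T\le s_\Lambda+C/\Lambda .
\]
Letting $L\to\infty$ and then $\Lambda\to\infty$ in \eqref{eq:sLambda} proves (i).

\emph{Step 4: arbitrary damping.} Define $t_\Lambda$ as in Step 1, with $R_0$ in place of $R_\alpha$. For well-prepared data, \eqref{eq:dissipation} and \eqref{eq:X} give $X^2\le Ce^\Lambda\delta_0^2$ on $[0,t_\Lambda)$, which replaces \eqref{eq:radiation}. The kernel $\exp(-\int_{t'}^t\eta)$ lies in $[0,1]$. Step 1 therefore gives $|z-z^0|\le Ce^\Lambda$ and
\[
y(s)\le\int_0^s\int_0^{s'}e^{y(s'')}ds''ds'+o(1).
\]
Comparison yields $\omega T\ge Y_0^{-1}(\Lambda-1)-o(1)$, and (ii) follows as $\Lambda\to\infty$.
\end{proof}

\subsection{Convergence through the collision}
At time $T$ the damping is of order $\delta_0$, so the layer may rebound many times. We show that a single layer nevertheless loses its energy within a time $O(T)$. The following inequality converts a visit outside the tubes into dissipation.

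\begin{lemma}[Velocity controls the residual]\label{lem:observe}
If $\cE\le M$ and $0\le\eta\le1$ on $[t,t+1]$, then
\[
\|v(t)\|^2+\|E'(u(t))\|_*^2\le CD,\qquad D:=\int_t^{t+1}\|v\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\varphi\ge0$ be the translate to $(t,t+1)$ of a fixed smooth bump function with integral one. Put $\bar u=\int\varphi u$ and $\psi=u-\bar u$, so that $\|\psi\|\le\sqrt D$ on the interval. Averaging \eqref{eq:SF} gives
\[
E'(\bar u)=\int(\varphi'-\eta\varphi)v+\int\varphi\,\big(f(\bar u)-f(u)\big),
\]
whose $L^2$ norm is at most $C\sqrt D$. Hence $\psi_{tt}-\psi_{xx}=g$ with Neumann conditions and $\int_t^{t+1}\|g\|^2\le CD$. Testing with $\varphi\psi$ gives $\int\varphi\|\psi_x\|^2\le CD$. Testing with $\psi_t=v$ shows that $\|v\|^2+\|\psi_x\|^2$ varies by at most $CD$ on the interval. Thus $\|v(t)\|^2+\|\psi(t)\|_1^2\le CD$. It remains to use $\|E'(u)\|_*\le\|E'(\bar u)\|_*+C\|\psi\|_1$.
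\end{proof}

\begin{theorem}[Global convergence for one layer]\label{thm:global}
In Theorem~\ref{thm:sqrt}(i), let $N=1$. Then $u(t)$ converges in $H^1$ to one of the global minimizers $\pm1$, and for all $t>0$
\[
c\min\big\{1,(\sqrt{\TG}/t)^\alpha\big\}\le\cE(t)\le C\min\big\{1,(\sqrt{\TG}/t)^\alpha\big\}.
\]
\end{theorem}
\begin{proof}
Fix a small $E_*>0$. If $\cE\le E_*$, then $\|1-u^2\|_{L^\infty}\le C\sqrt{E_*}$, so $u\in\cT_0(\rho_0)$ and $\cE$ is comparable to $X^2$. We claim that for $t\ge T$
\begin{equation}\label{eq:loss}
\cE(t)\ge E_*\ \text{ and }\ u(t)\notin\cT_1(\rho)\quad\Longrightarrow\quad \cE(t)-\cE(t+1)\ge c/t .
\end{equation}
Indeed, suppose that $\int_t^{t+1}\|v\|^2$ is sufficiently small. Since $\cE<2m$, Lemmas~\ref{lem:observe} and~\ref{lem:structure} show that $\|v(t)\|$ is small and $u(t)\in\cT_0(\rho')\cup\cT_1(\rho')$, for any prescribed $\rho'\le\rho$. For small $\rho'$ this contradicts the premise, and \eqref{eq:loss} follows from \eqref{eq:dissipation}.

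Let $h=m-\cE$, a nondecreasing function. By \eqref{eq:X}, $\cE(T)\ge m/2$, so \eqref{eq:loss} applies at $T$. With \eqref{eq:sqrt} it gives
\[
h(T+1)\ge c/T-C\delta_0^2\ge c\delta_0 .
\]

Next we bound the duration of a rebound. Suppose that $u\in\cT_1(\rho)$ on $[t,t']$, where $t\ge T+1$. On this interval \eqref{eq:X} gives $X\le C\delta$ and $\delta^2\ge ch(t)\ge c\delta_0$. Hence $\ell\le L/2+C$. Since $\ell_0+\ell_1=2L$, condition \eqref{eq:separation} holds with one index $k$ throughout the interval. Also $\eta\le C\delta_0=o(\delta)$. As in \eqref{eq:riccati},
\[
\dot P_k\le-32\delta^2\le-c\big(h(t)+P_k^2\big),
\]
which forces $t'-t\le C/\sqrt{h(t)}$. Combining this with \eqref{eq:loss}, we obtain a constant $C_1$ such that
\begin{equation}\label{eq:bounce}
h(t^+)\ge h(t)+c/t^+,\qquad t^+:=t+C_1/\sqrt{h(t)},
\end{equation}
whenever $t\ge T+1$ and $\cE(t^+)\ge E_*$.

Let $t_0\ge T+1$ with $\cE(2t_0)\ge E_*$, and define $t_{i+1}=t_i^+$. As long as $t_i\le2t_0$, we have $h(t_i)\ge c(i+1)/t_0$, and hence
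\[
t_{i+1}-t_0\le C\sqrt{t_0}\sum_{j=0}^i(j+1)^{-1/2}\le C\sqrt{t_0(i+1)} .
\]
At least $ct_0$ steps of \eqref{eq:bounce} therefore fit into $[t_0,2t_0]$, and $h(2t_0)\ge h(t_0)+c$. Since $h\le m$, this can happen for only a bounded number of doublings. Thus $\cE(t_*)=E_*$ at some time $t_*\in[T,CT]$.

For $t\ge t_*$ we use Lemma~\ref{lem:radiation} with $N=0$. Now $\cW$ is comparable to $\cE$, and
\[
\Big|\frac d{dt}\log(t^\alpha\cW)\Big|\le\frac Ct\Big(\frac1t+\sqrt{\cW}\Big).
\]
For small $E_*$ this first gives $\cW\le Ct_*/t$. The right-hand side then has bounded integral over $[t_*,\infty)$. Hence $\cE(t)$ is comparable to $(t_*/t)^\alpha$, which proves the theorem.
\end{proof}

\section{SAV-E schemes near layered states}\label{sect:schemes}
We now ask whether the square-root law survives time discretization. Space remains continuous, as in the analysis of \cite{CLXY}.

\subsection{The schemes and their energy balance}
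Let $\Phi=\sqrt{E+C_{\rm s}}$ with a shift $C_{\rm s}>0$, and fix a step $0<\tau<1$. Write
\[
d^n=u^{n+1}-u^n=\tau v^{n+1},\qquad \mu^n=E'(u^n),\qquad \gamma_n=\tau\eta^{n+1}.
\]
Let $(\cdot,\cdot)$ be the inner product induced by the inverse mobility $\mathcal G^{-1}$, with norm $|\cdot|$. The relaxed SF-SAV-E scheme of \cite{CLXY}, with stabilization $\mathcal S=-\nu\partial_{xx}$, reads
\begin{equation}\label{eq:scheme}
\left\{\begin{aligned}
&\tau^{-2}\big((1+\gamma_n)d^n-d^{n-1},\phi\big)+\nu\langle d^n_x,\phi_x\rangle+a^n\langle\mu^n,\phi\rangle=0\quad\forall\phi\in H^1,\\
&a^n=\frac{\tilde r^{n+1}}{\Phi(u^n)},\qquad \tilde r^{n+1}=r^n+\frac{\langle\mu^n,d^n\rangle}{2\Phi(u^n)},\\
&r^{n+1}=\xi_n\tilde r^{n+1}+(1-\xi_n)\Phi(u^{n+1}),
\end{aligned}\right.
\end{equation}
with $d^{-1}=0$ and $r^0=\Phi(u^0)$. This form is invariant under the scaling of Section~\ref{sect:layers}. We consider two cases:
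\begin{itemize}
\item[(A)] $\mathcal G=I$ and $\nu=1$, the choice of \cite{CLXY} for the GL model;
\item[(B)] $\mathcal G=(I-\partial_{xx})^{-1}$, $\nu=0$, and $C_{\rm s}=1$, so that $|\cdot|=\|\cdot\|_1$.
\end{itemize}
Both require only constant-coefficient linear solves.

We allow any $\xi_n\in[0,1]$ for which the modified energy $(r^n)^2+\frac12|v^n|^2$ does not increase. This includes $\xi_n=1$ and the relaxation rule of \cite{CLXY}. As shown there, testing with $\phi=d^n$ gives $(\tilde r^{n+1})^2\le(r^n)^2+\frac12|v^n|^2$. Hence
\begin{equation}\label{eq:a-bound}
|a^n|\le\Phi(u^0)/\Phi(u^n).
\end{equation}
We assume that $\gamma_n$ is nonincreasing, with $0\le\gamma_n\le\bar\gamma$. For $\eta=\alpha/t$ we have $\gamma_n=\alpha/(n+1)$. Finally, put
\[
b_j=\|d^j\|_1,\qquad \Sigma_n=\sum_{j<n}b_j^2,\qquad s^j=d^j+d^{j-1},\qquad \bar u^n=\tfrac12(u^{n-1}+u^n).
\]

\begin{lemma}[Ratio estimate and original-energy balance]\label{lem:balance}
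Let $E(u^0)\le M$ and $n\ge1$. Suppose that $u^0,\dots,u^n$ lie in an $H^1$ ball about $u^0$, of radius at most one, on which $\Phi\ge1$, and that $\Sigma_n$ is sufficiently small. Then, for $j<n$,
\begin{equation}\label{eq:ratio}
\begin{gathered}
|a^j-1|\le\min\{\tfrac12,C\tau^{-2}\Sigma_n\},\\
\|\mu^j\|_*\le C\tau^{-2}(b_j+b_{j-1}),\qquad b_{j+1}\le C(b_j+b_{j-1}).
\end{gathered}
\end{equation}
Moreover, with $d=d^{n-1}$,
\begin{equation}\label{eq:balance}
\begin{aligned}
\tau^{-2}|d|^2-\tfrac14E''(u^{n-1})[d,d]&+\frac\nu2\Big(\|d_x\|^2+\sum_{j<n}\|s^j_x\|^2\Big)\\
&\le2\big(E(u^0)-E(\bar u^n)\big)+C\sum_{j<n}b_j^3+C\tau^{-4}\Sigma_n^2 .
\end{aligned}
\end{equation}
The constants depend only on $M$, $\bar\gamma$, and, in case \textup{(A)} only, on $\tau$.
\end{lemma}
\begin{proof}
Relaxation does not increase the distance from $\Phi(u^{j+1})$, and $\Phi''$ is bounded on the ball. Since $\tilde r^{j+1}=r^j+\Phi'(u^j)d^j$, Taylor's formula gives
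\[
|r^{j+1}-\Phi(u^{j+1})|\le|r^j-\Phi(u^j)|+Cb_j^2 .
\]
Hence $|a^j-1|\le C\Sigma_n+\|\mu^j\|_*b_j\le\frac12$. The first equation of \eqref{eq:scheme} now gives the bound on $\mu^j$, which in turn gives $|a^j-1|\le C\tau^{-2}\Sigma_n$. For the bound on $b_{j+1}$, test the next equation with $d^{j+1}$, and use \eqref{eq:a-bound} and $\|\mu^{j+1}\|_*\le\|\mu^j\|_*+Cb_j$.

Now test the $j$th equation with $s^j$ and sum over $j<n$. The inertial terms sum to $\tau^{-2}|d|^2$. In any inner product,
\[
2(d^j,s^j)=|s^j|^2+|d^j|^2-|d^{j-1}|^2 .
\]
This identity produces the terms with $\nu$ in \eqref{eq:balance}. After summation by parts, it also shows that the damping terms have a nonnegative sum, since $\gamma_j$ is nonincreasing. By \eqref{eq:ratio}, replacing $a^j$ by one costs at most $C\tau^{-4}\Sigma_n^2$. Finally, the trapezoidal rule and Taylor's formula give
\[
\begin{aligned}
\sum_{j<n}\langle\mu^j,s^j\rangle&=\sum_{j<n-1}\langle\mu^j+\mu^{j+1},d^j\rangle+\langle\mu^{n-1},d\rangle\\
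&=2\big(E(\bar u^n)-E(u^0)\big)-\tfrac14E''(u^{n-1})[d,d]+O\Big(\sum_{j<n}b_j^3\Big).
\end{aligned}
\]
\end{proof}

\subsection{Loss of acceleration under Laplacian stabilization}
In case (A), the stabilization acts on a moving layer as a friction that does not vanish with $\eta$. It does not act on spatially constant increments, so these need a separate estimate.

\begin{theorem}[Lower bound for SF-SAV-E]\label{thm:lower}
Consider case \textup{(A)} with fixed $\tau\in(0,1)$ and nonincreasing $\gamma_n\in[0,\bar\gamma]$. Let the data satisfy Assumption~\ref{ass:gap} and be well prepared. For sufficiently large $L$,
\[
\|u^n-u^0\|_1\le C\sqrt{n/\TG}\qquad\text{for all }n\le c\,\TG .
\]
The constants depend only on $N$, $\theta$, $\tau$, and $\bar\gamma$, and not on the shift or the relaxation.
\end{theorem}
\begin{proof}
Choose a smooth $\phi$, the translate to $z_1^0$ of a fixed function supported in $[-1,1]$, such that
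\[
\int\phi=0,\qquad \int f'(\tanh(x-z_1^0))\,\phi=1 .
\]
Since $\max_{[-1,1]}f'=4$ and $\tau<1$, we can fix $\kappa_1\le\frac12$ such that, for large $L$, every $u$ with $\|u-u^0\|_1\le2\kappa_1$ lies in $\cT_N(\rho_0)$ and satisfies
\begin{equation}\label{eq:ball}
|z-z^0|\le1,\qquad E(u)\ge1,\qquad f'(u)\le2+2\tau^{-2}<4\tau^{-2},\qquad \int f'(u)\phi\ge\tfrac12 .
\end{equation}
We prove by induction that
\begin{equation}\label{eq:induction}
\Sigma_n\le\delta_0^{3/2},\qquad \|u^j-u^0\|_1\le\kappa_1\quad(j\le n).
\end{equation}
This is trivial for $n=0$. Assume it for $n-1$. By \eqref{eq:a-bound}, $b_0\le C\|\mu^0\|_*\le C\delta_0$. Together with the last bound in \eqref{eq:ratio}, this gives $\Sigma_n\le C\delta_0^{3/2}$. Hence Lemma~\ref{lem:balance} applies at all levels up to $n$, and the two error terms in \eqref{eq:balance} are $O(\delta_0^{9/4})$.

By \eqref{eq:ball}, the left-hand side of \eqref{eq:balance} is at least $cb_{n-1}^2+\frac12\sum_{j<n}\|s_x^j\|^2$. Write $\bar u^n=U_z+w$ and apply \eqref{eq:energy} to $u^0$ and $\bar u^n$. Using the same argument at the earlier levels, we obtain
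\begin{equation}\label{eq:small}
\|w\|_1^2+\max_{j<n}b_j^2+\sum_{j<n}\|s^j_x\|^2\le C\delta_0^2 .
\end{equation}
Since $\sum_{j<n}s^j=2(\bar u^n-u^0)$, the Cauchy--Schwarz inequality gives
\[
c|z-z^0|\le\|\partial_x(U_z-U_{z^0})\|\le C\sqrt n\,\delta_0 .
\]
Therefore $\|u^n-u^0\|_1\le C\sqrt n\,\delta_0$. This is the asserted estimate, and it gives the second part of \eqref{eq:induction} for $n\le c\,\TG$.

It remains to recover the bound on $\Sigma_n$. Put $g^j=(1-a^j)\mu^j$ and $q^j=\int_0^1f'(u^j+\sigma d^j)\,d\sigma$. By \eqref{eq:ratio}, $\sum_{j<n}\|g^j\|_*^2\le C\Sigma_n^3$. Subtracting consecutive equations of \eqref{eq:scheme} gives, weakly and for $0\le j\le n-2$,
\begin{equation}\label{eq:difference}
\tau^{-2}\big[(1+\gamma_{j+1})d^{j+1}-(2+\gamma_j)d^j+d^{j-1}\big]-d^{j+1}_{xx}+q^jd^j=g^{j+1}-g^j .
\end{equation}
Adding two consecutive instances gives, for $1\le j\le n-2$,
\begin{equation}\label{eq:s-equation}
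\tau^{-2}\big[(1+\gamma_{j+1})s^{j+1}-(2+\gamma_j)s^j+s^{j-1}\big]-s^{j+1}_{xx}+q^js^j=\tilde g^j,
\end{equation}
where
\[
\tilde g^j=g^{j+1}-g^{j-1}+(q^j-q^{j-1})d^{j-1}-\tau^{-2}\big[(\gamma_j-\gamma_{j+1})d^j-(\gamma_{j-1}-\gamma_j)d^{j-1}\big].
\]
The total variation of $\gamma_j$ is at most $\bar\gamma$, so \eqref{eq:small} gives $\sum\|\tilde g^j\|_*^2\le C(\Sigma_n^2+\delta_0^2)\le C\delta_0^2$.

Test \eqref{eq:s-equation} with $\phi$. On its support, $|s^i-s^i(z_1^0)|\le\|s^i_x\|$. The constants $s^i(z_1^0)$ disappear from the bracket because $\int\phi=0$, whereas $\int q^j\phi\ge\frac12$. Hence
\[
|s^j(z_1^0)|\le C\sum_{|i-j|\le1}\|s^i_x\|+C\|\tilde g^j\|_* .
\]
We also have $\|s^j\|^2\le2L|s^j(z_1^0)|^2+2L^2\|s^j_x\|^2$, and the indices $j=0$ and $j=n-1$ are covered by \eqref{eq:small}. Thus $\sum_{j<n}\|s^j\|^2\le CL^2\delta_0^2$.

Finally, insert $d^j=s^{j+1}-d^{j+1}$ and $d^{j-1}=s^j-s^{j+1}+d^{j+1}$ into \eqref{eq:difference}. The operator acting on $d^{j+1}$ becomes
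\[
-\partial_{xx}+\tau^{-2}(4+\gamma_j+\gamma_{j+1})-q^j,
\]
which is coercive on $H^1$ by \eqref{eq:ball}. Therefore
\[
b_{j+1}\le C\big(\|s^j\|+\|s^{j+1}\|+\|g^j\|_*+\|g^{j+1}\|_*\big).
\]
Summing the squares gives $\Sigma_n\le CL^2\delta_0^2$. Since $\delta_0\le e^{-\theta L}$, this closes the induction for large $L$.
\end{proof}

\begin{remark}
After $O(\sqrt{\TG})$ iterations, when the continuous flow has closed the gap, the iterates have moved by only $O(\TG^{-1/4})$. The condition $\tau<1$, or $\tau<\sqrt2\varepsilon$ in the original variables, is the linear stability limit of \eqref{eq:scheme} at $u=\pm1$ for $a^n=1$ and $\gamma_n=0$. Theorem~\ref{thm:lower} makes no assertion about larger or adaptive steps.
\end{remark}

\subsection{Recovery by a restarted scheme}
Case (B) has no numerical viscosity. To remove the energy released by collisions, we restart it as in Algorithm~\ref{alg:restart}, which uses no information about the layers.

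\begin{algorithm}[!htbp]
\caption{Restarted SAV-E with Sobolev mobility}\label{alg:restart}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} a state $u$, a step $\tau$, and $\alpha\ge0$.
\LOOP
\STATE Set $u^0=u$, $d^{-1}=0$, and $r^0=\Phi(u)$.
\STATE Run \eqref{eq:scheme} in case (B), with $\gamma_j=\alpha/(j+1)$, up to the first $K\ge1$ such that $K\max_{j<K}b_j\ge\tau^2$.
\STATE Choose $j<K$ with $b_j$ maximal, and set $u=\frac12(u^j+u^{j+1})$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

We call one pass through the loop an \emph{epoch} of length $K$, and its initial state a \emph{restart point}. An epoch that starts at a stationary point has length $K=\infty$.

\begin{theorem}[Accelerated coarsening from arbitrary data]\label{thm:upper}
Fix $M\ge m$, $\alpha\ge0$, and a sufficiently small $\tau\le\tau_0(M,\alpha)$. Let $L$ be sufficiently large, and start Algorithm~\ref{alg:restart} from any $u\in H^1$ with $E(u)\le M$. Then $E$ decreases along the restart points. For every $n$ with $C\le n\le e^{mL/M}$, some restart point reached within $n$ iterations has the form $\pm(U_z+w)$, with between $0$ and $M/m$ layers, and
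\begin{equation}\label{eq:coarsening}
\|w\|_1\le C/n,\qquad \ell(z)\ge\log n-C .
\end{equation}
Here $C$ depends only on $M$, $\alpha$, and $\tau$.
\end{theorem}
\begin{proof}
In Steps 1 and 2 we consider one epoch with $E(u^0)\le M$, and the constants are independent of $\tau$. Put $\beta_i=\max_{j<i}b_j$.

\emph{Step 1: decrease of the energy.} Let $K<\infty$. If $K=1$, then $b_0\le C\tau^2$ by \eqref{eq:a-bound}. If $K\ge2$, then $(K-1)\beta_{K-1}<\tau^2$, so Lemma~\ref{lem:balance} applies at level $K-1$ and gives $\beta_K\le C\beta_{K-1}$. In both cases,
\[
\tau^2\le K\beta_K\le C\tau^2 .
\]
For small $\tau$, Lemma~\ref{lem:balance} thus applies to the whole epoch. Use \eqref{eq:balance} with $d$ the longest step. Its left-hand side is at least $(\tau^{-2}-C)\beta_K^2$, and its error terms are at most
\[
CK\beta_K^3+C\tau^{-4}K^2\beta_K^4\le C\beta_K^2 .
\]
The next restart point $u^+$ therefore satisfies
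\begin{equation}\label{eq:decrease}
E(u^0)-E(u^+)\ge\frac{\beta_K^2}{4\tau^2}\ge\frac{\tau^2}{4K^2}.
\end{equation}

\emph{Step 2: long epochs start at widely spaced layers.} Let $K>J$ for an integer $J$ with $J_0\le J\le e^{mL/M}$, where $J_0$ is a large constant. We claim that $u^0\in\cT_N(\rho_0)$ for some $N\le M/m$, with
\begin{equation}\label{eq:long}
\|w^0\|_1+\delta(z^0)\le C/J,\qquad |E(u^0)-Nm|\le C/J^2 .
\end{equation}
Since $\beta_J<\tau^2/J$, \eqref{eq:ratio} gives $\|\mu^j\|_*\le C/J$ for $j<J$. Fix a small $\rho$. For large $J_0$, Lemma~\ref{lem:structure} gives $u^0\in\cT_N(\rho)$. As $\|u^j-u^0\|_1\le\tau^2$, these iterates have coordinates $(z^j,w^j)$ with $|z^j-z^0|\le C\tau^2$. Write $\delta=\delta(z^0)$ and $\ell=\ell(z^0)$. By \eqref{eq:force},
\[
\|w^j\|_1\le C(1/J+\ell\delta^2)\qquad(j<J).
\]
In view of \eqref{eq:energy}, it suffices to prove $\delta\le C/J$. We may assume $N\ge1$.

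Suppose that $\delta\ge A/J$ with a large constant $A\ge2$. Then $\delta\ge2e^{-L/N}$, so the longest gap satisfies $e^{-2\ell_j}\le\delta^2/4$. Summing the forces between the shortest and the longest gap, we find $i$ with $|\cF_i(z^0)|\ge24\delta^2/N$. Let $\psi^j=\operatorname{sign}(\cF_i(z^0))\,\Psi_i(z^j)$. By \eqref{eq:force},
\[
\langle\mu^j,\psi^j\rangle\ge\big(24/N-C\tau^2-CA^{-2}-C\delta\big)\delta^2\ge c\delta^2\qquad(j<J),
\]
provided that $\tau$ and $\rho$ are small and $A$ is large.

Put $\pi_0=0$ and $\pi_{j+1}=-(d^j,\psi^j)$, and test \eqref{eq:scheme} with $\psi^j$. We have $a^j\ge\frac12$, $\|\psi^j-\psi^{j-1}\|_1\le Cb_{j-1}$, and $b_{j-1}^2\le\tau^4\delta^2/A^2$. Hence
\[
\Big(1+\frac\alpha{j+1}\Big)\pi_{j+1}\ge\pi_j+c\tau^2\delta^2\qquad(j<J).
\]
Induction gives $\pi_j\ge c\tau^2\delta^2j/(\alpha+1)$. On the other hand, $\pi_J\le C\beta_J\le C\tau^2/J$. Thus $\delta\le C/J$, and \eqref{eq:long} is proved.

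\emph{Step 3: counting epochs.} Consider the epochs with $J<K\le3J$, for $J$ as in Step 2. By \eqref{eq:long}, their initial energies lie in at most $M/m+1$ intervals of length $C/J^2$. By \eqref{eq:decrease}, these energies differ from each other by at least $\tau^2/(36J^2)$. There are therefore at most $C\tau^{-2}$ such epochs. By \eqref{eq:decrease}, the number of epochs with $K\le3J_0$ is also bounded. Summing over a geometric sequence of lengths, we find that all epochs of length at most $J$ together use at most $C_1J$ iterations.

Now take $J=\lfloor n/(2C_1)\rfloor$. An epoch longer than $J$ must start within the first $n$ iterations, and \eqref{eq:long} gives \eqref{eq:coarsening}.
\end{proof}

\begin{corollary}[Square-root complexity]\label{cor:upper}
Let $u^0=U_{z^0}$ satisfy Assumption~\ref{ass:gap}, let $\tau\le\tau_0(Nm,\alpha)$ be fixed, and let $L$ be sufficiently large. Within $C\sqrt{\TG}$ iterations, Algorithm~\ref{alg:restart} reaches a point at $H^1$ distance at most $C/\sqrt{\TG}$ from a state $\pm U_z$ with at most $N-1$ layers.
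\end{corollary}
\begin{proof}
By \eqref{eq:energy}, $E(u^0)\le Nm-c\delta_0^2$. Assumption~\ref{ass:gap} gives $N\ell(z^0)\le(1-\theta/2)L$. We may therefore apply Theorem~\ref{thm:upper} with $M=Nm$ and $n=\lceil A/\delta_0\rceil$, for any fixed $A$. If the resulting restart point had $N$ layers, its energy would be at least $Nm-C\delta_0^2/A^2$. For large $A$ this exceeds $E(u^0)$, a contradiction.
\end{proof}

For $N=1$ the state in the corollary is a global minimizer. For comparison with \eqref{eq:coarsening}, Theorem~\ref{thm:lower} shows that in case (A) a well-prepared shortest gap of length $\frac12\log n+C$ survives $n$ iterations. The restarted scheme thus removes gaps twice as long, to leading order, with the same number of iterations.

\section{Conclusion}\label{sect:conclusion}
For the one-dimensional GL energy, the damping $\alpha/t$ with $\alpha>2$ halves the metastability exponent near layered states with one shortest gap, and for well-prepared data no damping does better. Modified-energy stability does not guarantee that a scheme shares this gain. At fixed linearly stable steps the Laplacian stabilization removes it, whereas a Sobolev mobility with restarts retains it for small steps.

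We have not treated the continuous flow after the first collision of several layers, the range $\alpha\le2$, or the adaptive steps of \cite{CLXY}. Nonplanar perturbations in higher dimensions also remain open.

\appendix
\section{Proof of Proposition~\ref{prop:basic}}\label{app:basic}
We have $\Psi_j=H_j'$, with the additional term $-H_0'$ when $j=1$ and $-H_{N+1}'$ when $j=N$. Part (i) follows from the exponential decay of these functions.

The cells $I_j=(\frac12(z_{j-1}+z_j),\frac12(z_j+z_{j+1}))$, $1\le j\le N$, partition $(0,L)$. Fix $j$, assume by symmetry that $H_j$ increases, and write $U=H_j+g$. On $I_j$,
\begin{equation}\label{eq:tail}
\begin{aligned}
g&=2e^{-2(x-z_{j-1})}-2e^{-2(z_{j+1}-x)}+O(\delta\Gamma),\\
\Gamma&:=e^{-2(x-z_{j-1})}+e^{-2(z_{j+1}-x)}\le2\delta ,
\end{aligned}
\end{equation}
and this expansion may be differentiated in $x$ and $z$. Since $H_i''=f(H_i)$ and $f'(\pm1)=4$, we have $g_{xx}=4g+O(\Gamma^2)$. Also $f'(H_j)=4-6H_j'$. Hence $\mathcal R=-6H_j'g+O(\Gamma^2)$, and likewise
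\[
|\mathcal R|+|\nabla_z\mathcal R|\le C\Gamma\big(e^{-2|x-z_j|}+\Gamma\big)\qquad\text{on }I_j .
\]
The right-hand side is $O(\delta^2)$ in $L^\infty(I_j)$ and $O(\sqrt\ell\,\delta^2)$ in $L^2(I_j)$. Next,
\[
\langle E'(U),\phi\rangle=\int\mathcal R\phi+[U_x\phi]_0^L .
\]
By reflection, $H_0'(0)+H_1'(0)=0$ for all $z$. Thus $U_x(0)$ and its $z$-derivatives are $O(\delta^3)$, and the same holds at $L$. Since $E''(U)\Psi_j=-\partial_{z_j}E'(U)$, part (ii) follows.

For part (iii), we use $\|\Psi_j-\mathbf 1_{I_j}U_x\|_{L^1}\le C\delta$ to obtain
\[
\langle E'(U),\Psi_j\rangle=\int_{I_j}\mathcal RU_x+O(\delta^3)=\big[F(U)-\tfrac12U_x^2\big]_{\partial I_j}+O(\delta^3).
\]
At the midpoint of the gap $\ell_i$ we have $|U|=1-4e^{-\ell_i}+O(\delta^2)$ and $U_x=O(\delta^2)$. There $F(U)=32e^{-2\ell_i}+O(\delta^3)$, which gives the force formula. Expansion about $H_j$ shows that the energy of $U$ on $I_j$ is
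\[
m-\int_{\mathbb R\setminus I_j}(H_j')^2+[H_j'g]_{\partial I_j}+\frac12\int_{I_j}(g_x^2+4g^2)+O(\delta^3).
\]
By \eqref{eq:tail}, the endpoint lying in the gap $\ell_i$ contributes $-4e^{-2\ell_i}$, $-8e^{-2\ell_i}$, and $4e^{-2\ell_i}$ to the three middle terms, up to $O(\delta^3)$. Summing over the cells proves the energy formula.

For part (iv), recall that the P\"oschl--Teller operator $-\partial_{xx}+4-6\operatorname{sech}^2x$ on $\mathbb R$ has spectrum $\{0,3\}\cup[4,\infty)$, with kernel spanned by $\operatorname{sech}^2x$. Choose $\zeta_0,\dots,\zeta_N$ with $\sum\zeta_j^2=1$ and $|\zeta_j'|\le C/\ell$. For $j\ge1$, let $\zeta_j$ be supported in $|x-z_j|<\ell/2$ and equal to one for $|x-z_j|\le\ell/4$. Then
\[
E''(U)[w,w]=\sum_jE''(U)[\zeta_jw,\zeta_jw]+O(\ell^{-2})\|w\|^2 .
\]
On the support of $\zeta_0$ we have $f'(U)\ge3$. For $j\ge1$ we have $U=H_j+O(\delta)$ on the support of $\zeta_j$, and $|\langle\zeta_jw,H_j'\rangle|\le Ce^{-\ell/2}\|w\|$. Hence $E''(U)[w,w]\ge2\|w\|^2$ for large $\ell$. Combining this with $E''(U)[w,w]\ge\|w_x\|^2-2\|w\|^2$ proves (iv).

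\section{Proof of Lemma~\ref{lem:structure}}\label{app:structure}
Suppose that $L_i\to\infty$, $E(u_i)\le M$, and $\|E'(u_i)\|_*\to0$. It suffices to find a subsequence that lies in one of the asserted tubes.

For any points $x_i\in[0,L_i]$, a subsequence of $u_i(x_i+\cdot)$ converges locally uniformly and weakly in $H^1_{\rm loc}$. The limit is a finite-energy solution of $u''=f(u)$, either on the line or on a half-line with a Neumann condition. Finite energy gives $(u')^2=2F(u)$. The limit is therefore $\pm1$ or, on the line only, a translate of $\pm\tanh$.

Consequently, every sequence of zeros of $u_i$ moves infinitely far from the boundary and carries energy at least $m$ in the limit. After passing to a subsequence, choose a maximal family $z^i=(z^i_1,\dots,z^i_N)$ of zeros whose mutual distances diverge. Then $N\le M/m$. By maximality, every zero stays at bounded distance from this family, and by the local convergence that distance tends to zero. The limiting layers therefore alternate in orientation, and the limits away from them are the matching constants $\pm1$. After a change of sign if necessary, $w_i=u_i-U_{z^i}$ tends to zero in $L^\infty$.

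Outside a set of bounded measure we have $f'(U_{z^i})\ge2$. Hence, for large $i$,
\[
\|w_i\|_1^2-C\|w_i\|_{L^\infty}^2\le\langle E'(u_i)-E'(U_{z^i}),w_i\rangle\le o(1)\|w_i\|_1,
\]
where the last step uses Proposition~\ref{prop:basic}(ii). Thus $\|w_i\|_1\to0$ and $\ell(z^i)\to\infty$, so $u_i\in\cT_N(\rho)$ for large $i$.

\end{document}
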